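\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{The Value of Majority Seeds in Synthetic Oversampling:\\ A Minimax Scaling Law with a Freezing Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
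\maketitle

\begin{abstract}
Synthetic oversampling needs a generator that is accurate on the minority group, where data are scarce. Majority data are plentiful, and it is natural to ask how much they can help. We answer this question for the softmax model with random token embeddings that Nakada, Xu, Li and Zhang use to study in-context data generation. Let $d$ be the vocabulary size, $r$ the embedding dimension, $\eta$ the temperature, and $\gamma=\min\{1,\eta\sqrt{2r\log d}\}$. First, we determine, up to constants, the minimax Kullback--Leibler error in probability of generating the minority group from $n_0$ minority and $n_1\ge n_0$ majority seeds, at every temperature and for all sample sizes. Its central regime is the scaling law $r/(n_0^{1-\gamma}n_1^{\gamma})$. Above a critical temperature, a majority seed is thus worth as much as a minority seed, and below it the temperature becomes the scaling exponent. Next, we show that below this temperature a group with no seeds of its own requires order $r^{1/\gamma}$ majority seeds, although the model has fewer than $r$ parameters. Finally, we give a downstream task on which no method improves on the rate of random oversampling until the imbalance ratio reaches order $r^{1/\gamma}$. The lower bounds hold for all generators, including transformers of any size.
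\end{abstract}

\section{Introduction}
\label{sec:intro}

When one group of a population is rarely observed, a common remedy is to fit a generative model and to fill the group with synthetic records. The resulting estimator inherits the error that the generator makes on that group. If the generator learns from the minority records alone, it faces the same shortage of data that it was meant to relieve. Much of the promise of synthetic oversampling therefore lies in what the generator can learn from other sources, the most immediate of which is the majority group.

\citet{nakada} developed a theory of oversampling with large language models. They bound the excess balanced risk in terms of the bias of the synthetic data, and they study the generator in a softmax model with random Gaussian token embeddings, of the type used by \citet{arora}. Their algorithm starts by selecting a \emph{balanced} set of seeds, so that the surplus majority records never reach the generator. Their guarantee for the generator assumes a known finite list of well-separated subjects, and measures the error on the whole population. It also assumes a temperature so high that all tokens have asymptotically the same probability.

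Later work has clarified how the error of a given generator affects the downstream risk. \citet{xia} bound its effect by a divergence between the synthetic and true minority laws. \citet{lyu} correct for it using majority data, under an assumption that the bias transfers between groups. \citet{ma} classify generators by the size of this error. They observe that the parametric benchmark is set by the minority sample size for a generator trained on that group, and by the total sample size if the groups share structure. In the other direction, \citet{chatterji} show that surplus majority data do not improve the minimax rate in certain nonparametric models. These results leave open where the best generator falls between the two benchmarks when both groups come from one language model.

In this article, we ask: \emph{in the generative model of \citet{nakada}, how much is a majority seed worth for synthesizing the minority?} Our answer has three parts. First, we prove matching upper and lower bounds on the Kullback--Leibler (KL) error on the minority group, with no candidate list, no margin condition, and no restriction on the temperature or the sample sizes. The rate changes its form at the critical temperature $\eta_c=(2r\log d)^{-1/2}$. Second, we deduce the cost of balancing the seeds, and the number of majority seeds needed to generate a group that was never observed. Below $\eta_c$, this number is $r^{\eta_c/\eta}$, which can be an arbitrarily large power of the dimension. Finally, we show that the same power of $r$ is the imbalance ratio at which synthetic oversampling starts to beat random oversampling in a downstream task. To our knowledge, these are the first minimax rates for minority generation in this model.

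Several ingredients come from other fields. The temperature $\eta_c$ is the freezing point of the random energy model, below which the softmax weights have a power-law tail \citep{derrida,benarous}. The growth of the number of distinct symbols under such a law is classical \citep{karlin}. This transition has been studied in associative memories \citep{lucibello}, gradient descent with softmax pooling \citep{levien}, and random grammars \citep{giorlandino}. The effect of signal strength on estimation under a Gaussian design has been studied for logistic regression \citep{hsu} and Poisson regression \citep{lerasle}. That two samples can give a faster rate together than either gives alone is known in regression under distribution shift \citep{zhou,zamolodtchikov,shabanzadeh}. There the effect comes from prescribed differences between two designs, whereas our two groups have identically distributed embeddings. Our lower bound borrows the devices of leaving out part of the data and comparing two posterior draws, which are standard in the statistical physics of inference \citep[see, e.g.,][]{barbier}.

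We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $\|\cdot\|$ for the Euclidean or operator norm, $\Phi$ for the standard normal distribution function, and $I(\cdot\,;\cdot)$ for mutual information. For a distribution $Q$, we write $Qf=\sum_xQ(x)f(x)$.

Section~\ref{sec:setup} gives the model and the generator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Synthetic Oversampling from Imbalanced Seeds}
\label{sec:setup}

We describe the statistical problem, and then a generator that attains the optimal rate.

\subsection{Problem setup}

We use the covariate model of \citet[Section 4.1]{nakada}. The vocabulary is $\mX=\{1,\dots,d\}$, and the embeddings $U=(u_x)_{x\in\mX}$ are i.i.d.\ $\mathrm{Normal}(0,I_r/r)$. A subject is a unit vector $z\in\mathbb{R}^r$. At temperature $\eta>0$, it generates tokens from
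\begin{equation*}
P_z(x)\propto\exp(\eta^{-1}\ip{z}{u_x})=\exp(\beta\ip{z}{\xi_x}),\qquad \xi_x=\sqrt r\,u_x,\quad \beta=\frac{1}{\eta\sqrt r}.
\end{equation*}
For $\mS\subset\mX$, let $P_z^{\mS}=P_z(\cdot\mid\mS)$. A group is a fixed set of tokens, such as the records sharing a value of some attribute. We partition $\mX$ into a minority group $\mX_0$ and a majority group $\mX_1$, and write $P_z^{(g)}=P_z^{\mX_g}$. Given $U$, we observe independent seeds, of which $n_g$ are drawn from $P_z^{(g)}$, where $1\le n_0\le n_1$.

A \emph{generator} is any measurable, possibly randomized, map from $U$ and the seeds to a distribution $\hat Q$ on $\mX_0$. It knows $\eta$ but not $z$. This includes any transformer whose outputs are pooled and then selected by group, as in Algorithm~1 of \citet{nakada}. Its error is $\KL(P_z^{(0)}\|\hat Q)$. We write $\P_z$ for probability over the embeddings, the seeds and any randomization. The key parameter is
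\begin{equation*}
\gamma=\frac{\eta}{\eta_c}\wedge1,\qquad\text{where}\quad\eta_c=(2r\log d)^{-1/2}.
\end{equation*}
Thus $\beta=\sqrt{2\log d}/\gamma$ when $\gamma<1$, and $\beta\le\sqrt{2\log d}$ when $\gamma=1$.

\subsection{A two-stage algorithm for minority generation}

Define
\begin{equation*}
\epsilon=\min\Big\{\beta^2,\ \frac{r}{n_1^{\gamma}},\ \frac{r^{1/\gamma}}{n_1}\Big\},\qquad \nu=1\vee\{n_0(\epsilon\wedge1)\}.
\end{equation*}
Algorithm~\ref{alg} first estimates the subject from the majority seeds, so that $\beta^2\|\hat z-z\|^2$ is of order at most $\epsilon$. It then uses the minority seeds to correct the probabilities of the most frequent minority tokens, in the manner of a back-off language model \citep{katz}. Line~3 is the minimum distance method of \citet{yatracos}.

\begin{algorithm}[t]
\small
\caption{Minority generation from imbalanced seeds}
\label{alg}
\begin{algorithmic}[1]
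\Statex \textbf{Input:} $U$, $\eta$, the seeds, and constants $C_1,c_1>0$. Let $N_x$ count the majority seeds equal to $x$.
\State If $n_1^\gamma\le C_1r$, let $\hat z$ be the direction of $\sum_{x:N_x\ge1}\xi_x$.
\State If $n_1^\gamma>C_1r$ and $\gamma<1$, regress $\log N_x$ on $(1,\xi_x)$ by least squares over the tokens with $N_x\ge c_1/\epsilon$, and let $\hat z$ be the direction of the slope.
\State If $n_1^\gamma>C_1r$ and $\gamma=1$, let $\hat z$ minimize $\max_H|P^{(1)}_{z'}(H)-\sum_{x\in H}N_x/n_1|$ over unit vectors $z'$, where $H$ ranges over the sets $\{x\in\mX_1:\ip{b}{\xi_x}>b_0\}$.
\State Let $m=\lfloor\nu/2\rfloor$ if $\gamma<1$, and $m=0$ otherwise. Partition $\mX_0$ into one cell for each distinct token among the first $m$ minority seeds, and one cell $R$ for all other tokens.
\State Give each cell a mass proportional to one plus its count among the other $n_0-m$ minority seeds. Within $R$, distribute the mass according to $P_{\hat z}^R$.
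\Statex \textbf{Output:} the resulting distribution $\hat Q$.
\end{algorithmic}
\end{algorithm}

Line~1 counts each distinct token once. The transformer of \citet{nakada} instead scores subjects by the plain average of the seed embeddings. Orthogonally to $z$, the plain average of the $\xi_x$ has conditional variance $\sum_x(N_x/n_1)^2$ per coordinate, which does not vanish as $n_1$ grows when $\gamma<1$.

\section{Theory for the Value of Majority Seeds}
\label{sec:theory}

We give the scaling law for the generator first, and its effect on the balanced risk second.

\subsection{Regularity condition}

\begin{assumption}\label{asm}
Suppose $r\le\exp(\sqrt{\log d})$, and $|\mX_g|\ge d\exp(-\sqrt{\log d})$ for $g=0,1$.
\end{assumption}

\noindent
The first part covers the regime $r=o(\log d)$ of \citet{nakada}, and allows $r$ to be any fixed power of $\log d$. The second part allows the minority group to occupy a vanishing fraction of the vocabulary. The sample sizes may be smaller or larger than $r$ and $d$.

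\subsection{Theory for minority generation}

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1]$ and $\delta\in(0,1)$, there are positive constants $c,C,c_1,C_1,r_0$, depending only on $(\gamma,\delta)$, with the following property. Suppose Assumption~\ref{asm} holds, $r\ge r_0$, and $1\le n_0\le n_1$. Let
\begin{equation}\label{eq:psi}
\psi=\min\Big\{\frac{\beta^2}{n_0^{1-\gamma}},\ \ \frac{r}{n_0^{1-\gamma}\,n_1^{\gamma}},\ \ \frac{r^{1/\gamma}}{n_1}\Big\}.
\end{equation}
\begin{itemize}
\item[(a)] For every subject $z$, Algorithm~\ref{alg} satisfies $\P_z\{\KL(P_z^{(0)}\|\hat Q)\le C\psi\}\ge1-\delta$.
\item[(b)] For every generator, there is a subject $z$ such that $\P_z\{\KL(P_z^{(0)}\|\hat Q)\ge c\psi\}\ge1-\delta$.
\end{itemize}
\end{theorem}

\noindent
We call $\psi$ the minimax rate. Uniformly over $\eta\ge\eta_c$, which includes the range $\eta\ge r^{-1/2}\log d$ of \citet{nakada}, it equals $\beta^2\wedge(r/n_1)$. Only the total number of seeds matters there. For $\eta<\eta_c$, the three terms of \eqref{eq:psi} take over in turn as $n_1$ grows. The first applies while $n_1^\gamma\le r/\beta^2$. The second applies from there until $n_1=n_0r^{1/\gamma}$. After that the rate is again parametric, with the dimension $r$ replaced by $r^{1/\gamma}$.

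An informal explanation of the middle term is as follows. Below $\eta_c$, the $n_g$ seeds of group $g$ contain about $n_g^\gamma$ distinct tokens. The $r$ degrees of freedom are shared between the groups in proportion to these numbers, and not in proportion to the sample sizes. The minority group receives $r(n_0/n_1)^\gamma$ of them, and pays $1/n_0$ for each.

\medskip\noindent
\textbf{Balanced seeds.} Keeping only $n_0$ majority seeds amounts to setting $n_1=n_0$ in \eqref{eq:psi}.

\begin{corollary}\label{cor:balance}
Under the conditions of Theorem~\ref{thm:main}, suppose $r\le\beta^2n_0^\gamma$. The minimax rate with balanced seeds is $r/n_0$. It exceeds the minimax rate with all seeds by the factor
\begin{equation*}
\max\Big\{\Big(\frac{n_1}{n_0}\Big)^{\gamma},\ \frac{n_1}{n_0}\,r^{1-1/\gamma}\Big\}.
\end{equation*}
\end{corollary}

\noindent
Balancing the seeds therefore costs a power of the imbalance ratio at every temperature, however large the transformer is.

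\medskip\noindent
\textbf{An unobserved group.} When $n_0=1$, the output of Algorithm~\ref{alg} does not depend on the minority seed. The lower bound for $n_0=1$ also applies to generators that ignore it. This gives the next result.

\begin{corollary}\label{cor:zero}
Theorem~\ref{thm:main} holds for $n_0=0$ and $n_1\ge1$, with $\psi$ replaced by $\epsilon$. For fixed $\gamma<1$, this rate tends to zero if and only if $n_1/r^{1/\gamma}\to\infty$.
\end{corollary}

\noindent
At one third of the critical temperature, for instance, a small error needs order $r^3$ seeds from the other group, whereas order $r$ seeds from each group suffice. The two samples also complement each other. If $n_0\ge r^{1/\gamma}$ and $n_1=n_0r^{1/\gamma-1}$, the two corollaries show that neither sample alone gives a rate better than $r/n_0$. Together they give $r^\gamma/n_0$.

\subsection{Theory for the downstream risk}

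For a loss $\ell(\theta;x)$, let $\mathcal{R}_{\rm bal}(\theta)=\frac12\sum_gP_z^{(g)}\ell(\theta;\cdot)$ be the balanced risk, with minimizer $\theta_{\rm bal}$. In Theorems~1 and 2 of \citet{nakada}, the leading effect of the minority generator is the bias $\hat Qf-P_z^{(0)}f$, where $f=\nabla\ell(\theta_{\rm bal};\cdot)$. We now bound this bias, and show that the bound is sharp below $\eta_c$.

\begin{theorem}\label{thm:downstream}
Suppose the conditions of Theorem~\ref{thm:main} hold, with possibly different constants, and let
\begin{equation*}
\phi=\min\Big\{\frac1{n_0},\ \frac{r^{1/\gamma}}{n_1}\Big\}.
\end{equation*}
\begin{itemize}
\item[(a)] There is a generator such that $\P_z\{\|\hat Qf-P_z^{(0)}f\|^2\le C\phi\}\ge1-\delta$ for every $z$ and every vector-valued $f$ with $\max_x\|f(x)\|\le1$. Here $f$ may depend on $(U,z)$.
\item[(b)] Let $\gamma<1$. Let $y:\mX\to\{0,1\}$ be a fixed label that takes each value on at least a quarter of $\mX_0$, and let $\ell(\theta;x)=\{y(x)-\theta\}^2$. For every estimator $\hat\theta$ based on $U$ and the seeds, there is a subject $z$ such that
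\begin{equation*}
\P_z\{\mathcal{R}_{\rm bal}(\hat\theta)-\mathcal{R}_{\rm bal}(\theta_{\rm bal})\ge c\phi\}\ge1-\delta.
\end{equation*}
Conversely, for every $z$, minimizing the empirical risk after adding $n_1-n_0$ samples from the generator in (a) gives excess risk at most $C\phi$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\noindent
Random oversampling attains the rate $1/n_0$ in (b) without using the model. Hence, for this task, synthetic data improve the rate exactly when $n_1/n_0$ is large compared with $r^{1/\gamma}$. The lower bound covers every choice of synthetic sample size, weighting and bias correction. Together with Corollary~\ref{cor:balance}, it also shows that majority seeds can reduce the KL error by a factor of order $r$ before they improve this downstream rate at all.

\section{Discussion}
\label{sec:discussion}

We have shown that the value of a majority seed depends on the temperature of the data. Sharing every parameter between two groups does not make their samples interchangeable. At low temperature, most majority seeds repeat a few tokens, and so they measure only a few directions of the subject.

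The analysis has limits. The groups are fixed sets of tokens, and the embeddings and the temperature are known. Labels drawn from a known kernel that does not involve $z$ can be added without changing Theorem~\ref{thm:main}, but groups defined by noisy labels are not covered. Our bounds hold in probability. The lower bounds imply the same bounds in expectation, whereas we do not claim this for the upper bounds. We do not track the constants as $\gamma$ increases to one. Algorithm~\ref{alg} is a statistical procedure, and we have not implemented it as a transformer.

Two questions seem worth pursuing. One is whether a transformer of moderate size attains \eqref{eq:psi}. The other is how the law changes when $r$ is a power of $d$, where a single power law no longer describes the relevant weights.

\appendix

\bigskip\noindent
Section~\ref{app:prep} collects estimates for the softmax weights. Section~\ref{app:upper} proves the upper bounds, and Section~\ref{app:lower} proves the lower bounds.

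\section{Preparations}
\label{app:prep}

\subsection{Conventions and standard tools}

Write $L=\log d$. All constants depend only on $(\gamma,\delta)$, and $c,C$ may change from line to line. We take $r_0$ as large as needed, which by Assumption~\ref{asm} also makes $d$ large. An event is \emph{likely} if it fails with probability at most an absolute multiple of $\delta$. It suffices to show that each conclusion is likely, and then to rescale $\delta$. Considering the cases $r\ge n_1^\gamma$ and $r<n_1^\gamma$ separately gives
\begin{equation}\label{eq:facts}
\psi=\epsilon\nu^{\gamma-1},\qquad n_1^\gamma(\epsilon\vee\epsilon^\gamma)\le r,\qquad \nu^\gamma\le r.
\end{equation}

We use three published results.
\begin{itemize}
\item[(T1)] For $k\ge j$, the singular values of a $k\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{davidson}.
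\item[(T2)] For i.i.d.\ $Y_1,\dots,Y_n$, a function $F$, and a suitably measurable class of sets $H$ of VC dimension $V\ge1$, the quantity $\E\sup_H|\sum_i\{(F1_H)(Y_i)-\E(F1_H)(Y_i)\}|$ is at most an absolute multiple of $\{Vn\E F(Y_1)^2\}^{1/2}$ \citep[Theorems 2.6.4 and 2.14.1]{vdvw}. We apply it to half-spaces and slabs in $\mathbb{R}^r$, for which $V=O(r)$.
\item[(T3)] If $w$ is uniform on the unit sphere of $\mathbb{R}^j$ and $\|v\|=1$, then $\P(\ip{w}{v}\ge1/2)\le e^{-j/8}$ \citep[Lemma 2.2]{ball}.
\end{itemize}

\subsection{An auxiliary lemma on the weights}

Call a fixed set $\mS\subset\mX$ \emph{large} if $|\mS|\ge de^{-3\sqrt L}$. For such a set, define
\begin{equation*}
W_x^{\mS}(z)=e^{\beta\ip{z}{\xi_x}}/B_{\mS},\qquad Z_{\mS}(z)=\sum_{x\in\mS}W_x^{\mS}(z),
\end{equation*}
so that $P_z^{\mS}(x)=W_x/Z$. We drop $\mS$ and $z$ when they are clear. The deterministic number $B_{\mS}$ is chosen so that $|\mS|\,\E W_x^\gamma$ equals $\beta\sqrt{2\pi}$ if $\gamma<1$, and equals $1$ if $\gamma=1$. For large sets $\mS\subset\mS'$, it follows that
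\begin{equation}\label{eq:scale}
P_z^{\mS'}(\mS)=(|\mS|/|\mS'|)^{1/\gamma}\,Z_{\mS}/Z_{\mS'}.
\end{equation}

If $\gamma<1$, completing the square shows that $|\mS|$ times the density of $\log W_x$ is
\begin{equation}\label{eq:intensity}
\exp\Big\{-\gamma v-\frac{(v-t_{\mS})^2}{2\beta^2}\Big\},\qquad
t_{\mS}=\gamma\beta^2-\log B_{\mS}=\frac1\gamma\log\frac{d\beta\sqrt{2\pi}}{|\mS|}\in\Big[0,\frac{4\sqrt L}{\gamma}\Big].
\end{equation}
This is at most $e^{-\gamma v}$ everywhere, and at least $e^{-16}e^{-\gamma v}$ for $|v|\le4\sqrt L/\gamma$. If $\gamma=1$, Gaussian tilting gives, for every $F\ge0$,
\begin{equation}\label{eq:tilt}
\sum_{x\in\mS}\E\{W_xF(\xi_x)\}=\E F(\xi_1+\beta z).
\end{equation}
In that case, call a token \emph{light} if $W_x\le e^{-3\sqrt L}$, and let $c_0=\Phi(-5)$.

\begin{lemma}\label{lem:weights}
Let $\mS$ be large, and let $z,z'$ be unit vectors.
\begin{itemize}
\item[(a)] For all $a>0$, $\sum_{x\in\mS}\E(1\wedge aW_x)\le2\sum_{x\in\mS}\E\log(1+aW_x)\le Ca^\gamma$.
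\item[(b)] There are a constant $A\ge1$ and an event $\mG_{\mS}(z)$, determined by the weights and of probability at least $1-\delta^2$, on which $Z\le A$ and $Z-\max_xW_x\ge1/A$. On this event, $\max_xW_x\ge1/A$ if $\gamma<1$, and the light tokens have total weight at least $c_0/2$ if $\gamma=1$.
\item[(c)] If $\Delta=\beta\|z-z'\|/2\le\beta/2$, then $\sum_{x\in\mS}\E[1\wedge\{W_x(z)W_x(z')\}^{1/2}]\le Ce^{-\gamma^2\Delta^2/2}$.
\end{itemize}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:weights}}]
For (a), use $\log(1+u)\le u$ if $\gamma=1$. If $\gamma<1$, use \eqref{eq:intensity} and $\int\log(1+ae^v)e^{-\gamma v}\,dv=Ca^\gamma$.

For (b), part (a) gives $\P(Z>A)\le\sum_x\E(1\wedge W_x/A)\le CA^{-\gamma}$. If $\gamma<1$, the number of weights in $[1/A,2/A]$ is binomial with mean at least $cA^\gamma$. For large $A$, it is at least two with probability at least $1-\delta^2/2$. If $\gamma=1$, the total light weight has variance at most $e^{-3\sqrt L}$. By \eqref{eq:tilt} and $\beta\le\sqrt{2L}$, its mean is
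\begin{equation*}
\Phi\Big(\frac{\log|\mS|-3\sqrt L}{\beta}-\frac\beta2\Big)\ge\Phi\Big(\frac{L-6\sqrt L}{\sqrt{2L}}-\frac{\sqrt{2L}}2\Big)\ge c_0.
\end{equation*}
Chebyshev's inequality shows that it is at least $c_0/2$ with probability at least $1-\delta^2/2$. Then $Z-\max_xW_x\ge c_0/2-e^{-3\sqrt L}\ge1/A$.

For (c), the variable $\frac12\log\{W_x(z)W_x(z')\}$ is normal with mean $-\log B_{\mS}$ and variance $\beta^2-\Delta^2$. Its exponential moment of order $\gamma$ is therefore $e^{-\gamma^2\Delta^2/2}\E W_x^\gamma$, which proves the claim if $\gamma=1$. If $\gamma<1$, completing the square shows that $|\mS|$ times its density is at most $\beta(\beta^2-\Delta^2)^{-1/2}e^{-\gamma^2\Delta^2/2}e^{-\gamma v}$. Integrating $1\wedge e^v$ against this bound proves the claim.
\end{proof}

\section{Proofs of the upper bounds}
\label{app:upper}

Fix $z$ and write $G_x=\ip{z}{\xi_x}$. The law of the seeds depends on $U$ only through $G=(G_x)$. Hence, given $G$ and the seeds, the projections of the $\xi_x$ on $z^\perp$ are still i.i.d.\ standard Gaussian. We use this repeatedly.

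\subsection{Estimating the subject from the majority seeds}

\begin{proposition}\label{prop:subject}
For suitable $c_1$ and $C_1$, it is likely that $\beta^2\|\hat z-z\|^2\le C\epsilon$ and, if $\gamma<1$, that $\ip{\hat z}{z}\ge0$.
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:subject}}]
All weights refer to $\mX_1$, and $\mG=\mG_{\mX_1}(z)$. The bound $\beta^2\|\hat z-z\|^2\le4\beta^2$ always holds. Also, if $\hat z$ is the direction of $az+h$ with $a>0$ and $h\perp z$, then $\ip{\hat z}{z}>0$ and $\|\hat z-z\|\le\|h\|/a$. The three steps treat lines 1--3 of Algorithm~\ref{alg}. Step~1 works for any $C_1\ge1$, and Steps~2 and 3 determine $C_1$.

\paragraph{Step 1: the case $n_1^\gamma\le C_1r$.}
Here $r^{1/\gamma}/n_1\ge cr/n_1^\gamma$, so it suffices to prove the bound $Cr/n_1^\gamma$. Let $K$ be the number of distinct majority seeds, and let $T$ be the sum of $G_x$ over them. Then $\hat z$ is the direction of $Tz+\sqrt K\chi$, where $\chi$ is standard Gaussian in $z^\perp$. Since $\|\chi\|^2\le Cr$ is likely, it is enough to show that
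\begin{equation}\label{eq:KT}
K\ge cn_1^\gamma\qquad\text{and}\qquad T\ge\gamma\beta K/4
\end{equation}
are likely.

For the first claim, we may assume that $n_1$ exceeds a large constant, because $K\ge1$. Suppose $\gamma<1$. Since $\log n_1\le4\sqrt L/\gamma$, \eqref{eq:intensity} and Chebyshev's inequality make it likely that at least $cn_1^\gamma$ weights lie in $[1/n_1,2/n_1]$. On $\mG$, each of these tokens is observed with probability at least $1-e^{-1/A}$. These events are negatively correlated given $U$, so Chebyshev's inequality gives the claim. Suppose $\gamma=1$. On $\mG$, each seed is light with probability at least $c_0/(2A)$. The probability that some light token is repeated is at most $n_1^2Ae^{-3\sqrt L}\le AC_1^2e^{-\sqrt L}$. The claim follows again.

For the second claim, suppose $\gamma<1$. If $G_x\le\gamma\beta/2$, then $\log W_x\le t_{\mX_1}-L/\gamma\le-L/2$. By \eqref{eq:intensity}, these tokens have expected total weight at most $Cd^{-(1-\gamma)/2}$. Since $Z\ge1/A$ on $\mG$ and $\log n_1\le4\sqrt L/\gamma$, it is likely that none of them is a seed. Suppose $\gamma=1$, and let $X_i$ be the majority seeds. By \eqref{eq:tilt},
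\begin{equation*}
\E\Big\{1_{\mG}\sum_i(\beta/2-G_{X_i})_+\Big\}\le An_1\,\E(-\beta/2-G_1)_+\le An_1.
\end{equation*}
Hence $T\ge\beta K/2-An_1/\delta$ is likely. Together with $K\ge cn_1$, this gives \eqref{eq:KT} when $\beta$ exceeds a constant. For smaller $\beta$, we do not need \eqref{eq:KT}, because $4\beta^2\le Cr/n_1$.

\paragraph{Step 2: the case $n_1^\gamma>C_1r$ and $\gamma<1$.}
Now $\epsilon=r^{1/\gamma}/n_1\le C_1^{-1/\gamma}$. No constant in this step depends on $C_1$. By \eqref{eq:intensity}, we can choose a constant $A_1$ such that, with $\omega=(A_1r)^{-1/\gamma}$, each of $[\omega,2\omega]$ and $[4\omega,8\omega]$ contains at least $16r$ weights in expectation. It is then likely that each contains at least $8r$. Choose $c_1$ so that the threshold $\tau=c_1/\epsilon$ equals $n_1\omega/(2A)$. For large $C_1$, we have $\tau\ge4/\delta$.

Let $H=\{x:N_x\ge\tau\}$ and $\lambda_x=n_1P_z^{(1)}(x)$. On $\mG$, a token with $W_x\ge\omega$ has $\lambda_x\ge2\tau$, so it lies outside $H$ with conditional probability at most $2/\tau$. By Markov's inequality, it is likely that $H$ contains $4r$ tokens from each interval. Let $v$ be the vector $(\log W_x)_{x\in H}$ minus its mean. It is thus likely that
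\begin{equation}\label{eq:design}
|H|\ge8r,\qquad\|v\|^2\ge2r\log^22.
\end{equation}

Let $e_x=\log(N_x/\lambda_x)$ for $x\in H$. The inequality $\log^2u\le(u-1)^2/u$ gives $e_x^2\le(N_x-\lambda_x)^2/(N_x\lambda_x)$, and hence $\E(e_x^21_{x\in H}\mid U)\le1/\tau$. If $\lambda_x<\tau/2$, it also gives
\begin{equation*}
\E(e_x^21_{x\in H}\mid U)\le\frac{\E(N_x1_{N_x\ge\tau}\mid U)}{\lambda_x}=\P(N_x'\ge\tau-1\mid U)\le\frac{16\lambda_x}{\tau^2},
\end{equation*}
where $N_x'$ is the count of $x$ in $n_1-1$ seeds, and the last step is Chebyshev's inequality. In all cases, the conditional expectation is at most $16\tau^{-1}(1\wedge\lambda_x/\tau)$. On $\mG$, we have $\lambda_x/\tau\le2A^2W_x/\omega$. Lemma~\ref{lem:weights}(a) then gives $\E(\|e\|^21_{\mG})\le C\omega^{-\gamma}/\tau\le Cr\epsilon$, so $\|e\|^2\le Cr\epsilon$ is likely.

On $H$, $\log N_x$ equals a constant plus $\beta\ip{z}{\xi_x}+e_x$. Write the fitted slope as $(1+s)\beta z+h$ with $h\perp z$. Let $\Xi$ be the $|H|\times(r-1)$ matrix of the projections of the $\xi_x$ on $z^\perp$, and let $\Pi$ be the centering matrix. The vector $sv+\Pi\Xi h$ is an orthogonal projection of $e$, so
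\begin{equation}\label{eq:ols}
\|sv+\Pi\Xi h\|\le\|e\|.
\end{equation}
Given $G$ and the seeds, $\Xi$ is standard Gaussian. By (T1) and \eqref{eq:design}, it is likely that $\|\Xi\|\le2|H|^{1/2}$, and that the projection of $\Xi$ on the orthogonal complement of $\{\mathbf 1,v\}$ has smallest singular value at least $|H|^{1/2}/2$. Applying this projection in \eqref{eq:ols} gives $\|h\|\le2\|e\|/|H|^{1/2}$. The triangle inequality then gives $|s|\,\|v\|\le5\|e\|$. Thus $\|h\|^2\vee s^2\le C\epsilon$. For large $C_1$, we have $|s|\le1/2$, and so $\beta\|\hat z-z\|\le2\|h\|$.

\paragraph{Step 3: the case $n_1>C_1r$ and $\gamma=1$.}
Let $b=\beta(\hat z-z)$, and assume $b\ne0$. Then $\log\{P_{\hat z}^{(1)}(x)/P_z^{(1)}(x)\}=b_0+\ip{b}{\xi_x}$ for some $b_0$. The total variation distance $d_{\rm TV}$ between these two laws is therefore attained on a half-space. By the definition of $\hat z$, it is at most twice the largest empirical deviation on a half-space. By (T2), it is likely that $d_{\rm TV}\le C(r/n_1)^{1/2}$.

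By \eqref{eq:tilt}, the light tokens in a fixed slab of width $c_0/4$ have expected total weight at most $c_0/8$. Apply (T2) with $F(\xi_x)=W_x1\{x\text{ is light}\}$. The expected largest deviation over all slabs is at most $C(re^{-3\sqrt L})^{1/2}\le Ce^{-\sqrt L}$. With Lemma~\ref{lem:weights}(b), it is thus likely that the tokens outside every slab of width $c_0/4$ have weight at least $c_0/4$. Apply this to the slab $\{\xi:|b_0+\ip{b}{\xi}|\le c_0\|b\|/8\}$. Since $|e^u-1|\ge(1\wedge|u|)/2$,
\begin{equation*}
d_{\rm TV}=\frac12\sum_xP_z^{(1)}(x)\,|e^{b_0+\ip{b}{\xi_x}}-1|\ge c(1\wedge\|b\|).
\end{equation*}
For large $C_1$, the two bounds force $\|b\|^2\le Cr/n_1$.
\end{proof}

\subsection{Generating the minority group}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(a)}]
The estimate $\hat z$ is independent of the minority embeddings and seeds. Condition on a value satisfying Proposition~\ref{prop:subject}, and let $q=\ip{\hat z}{z}$, so that $2\beta^2(1-q)\le C\epsilon$.

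Suppose $\gamma=1$. Then $\hat Q=P^{(0)}_{\hat z}$. Write $p=P_z^{(0)}$. The two log-partition functions have the same expectation by rotation invariance. Gaussian integration by parts gives $\E(p_x\xi_x)=\beta z\,\E\{p_x(1-p_x)\}$. Hence
\begin{equation*}
\E\KL(p\|\hat Q)=\beta\Big\langle z-\hat z,\sum_x\E(p_x\xi_x)\Big\rangle\le\beta^2(1-q)\le C\psi,
\end{equation*}
and Markov's inequality applies.

Suppose $\gamma<1$, so that $q\in[0,1]$. Let $J$ be the number of single-token cells. By the chain rule,
\begin{equation*}
\KL(P_z^{(0)}\|\hat Q)=D_{\rm cell}+P_z^{(0)}(R)\,\KL(P_z^R\|P_{\hat z}^R),
\end{equation*}
where $D_{\rm cell}$ is the divergence between the cell probabilities. Condition on $G$ and the first $m$ minority seeds. A binomial count $N$ with parameters $(n,a)$ satisfies $\E(N+1)^{-1}\le\{(n+1)a\}^{-1}$. By Jensen's inequality, the conditional mean of $D_{\rm cell}$ is therefore at most $\log\{1+J/(n_0-m+1)\}\le2J/n_0$.

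Now write $p=P_z^R$. We have $P_{\hat z}^R(x)\propto p_x^q\exp\{\beta(1-q^2)^{1/2}\chi_x\}$, where the $\chi_x$ are conditionally i.i.d.\ standard normal. By Jensen's inequality, the conditional mean of $\KL(p\|P_{\hat z}^R)$ is at most
\begin{equation*}
(1-q)\sum_xp_x\log p_x+\log\sum_xp_x^q+\frac{\beta^2(1-q^2)}2\le(1-q)(L+\beta^2)\le C\epsilon.
\end{equation*}

If $m=0$, then $J=0$ and $\nu<2$, and the conclusion follows from \eqref{eq:facts}. Otherwise $\nu/4\le m\le n_0\epsilon$. Given $G$, the means of both $J$ and $mP_z^{(0)}(R)$ are at most $\sum_x1\wedge mP_z^{(0)}(x)$. On $\mG_{\mX_0}(z)$, we have $P_z^{(0)}(x)\le AW_x$. Lemma~\ref{lem:weights}(a) thus gives
\begin{equation*}
\E\{\KL(P_z^{(0)}\|\hat Q)\,1_{\mG_{\mX_0}(z)}\}\le C\Big(\frac{m^\gamma}{n_0}+m^{\gamma-1}\epsilon\Big)\le C\epsilon\nu^{\gamma-1}=C\psi.
\end{equation*}
Markov's inequality finishes the proof.
\end{proof}

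\begin{proof}[\textbf{Proof of the upper bounds in Theorem~\ref{thm:downstream}}]
If $r^{1/\gamma}/n_1\le1/n_0$, use Algorithm~\ref{alg}. Then $\psi\le\phi$, and Pinsker's inequality gives $\|\hat Qf-P_z^{(0)}f\|^2\le2\KL(P_z^{(0)}\|\hat Q)$. Otherwise, use the empirical law of the minority seeds, whose mean squared error given $U$ is at most $1/n_0$. This proves (a).

For the loss in (b), let $\mu_g(z)=P_z^{(g)}y$. Then $\theta_{\rm bal}=(\mu_0+\mu_1)/2$, and the excess risk is $(\hat\theta-\theta_{\rm bal})^2$. The oversampling estimator is the mean of $2n_1$ labels. Its error is $(n_1-n_0)(\hat Qy-\mu_0)/(2n_1)$ plus three centered sums, from the majority, minority and synthetic samples. Each has second moment at most $1/n_1\le\phi$, so (a) gives the result.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

We first pass to an experiment in which tokens are independent given the subject. We then show that the data leave the subject uncertain, so that a block of tokens with no data of its own cannot be generated accurately. Finally, we cut the minority group into blocks whose own data are nearly uninformative.

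\subsection{A Poisson experiment}

Let $M=4A/\delta$. Suppose that we observe $U$ and conditionally independent counts
\begin{equation*}
N_x\sim\Poi\{Mn_gW_x^{\mX_g}(z)\},\qquad x\in\mX_g,\quad g=0,1.
\end{equation*}
Given $U$, $z$ and the total count in group $g$, listing the counted tokens in random order yields an i.i.d.\ sample from $P_z^{(g)}$. By Lemma~\ref{lem:weights}(b) and Chebyshev's inequality, it is likely that the total is at least $n_g$. The counts thus simulate the original seeds, under a coupling that is likely to succeed. It suffices to prove the lower bounds for randomized procedures in this experiment.

Fix a unit vector $z_0$ and a number $\sigma>0$ with $\sigma^2\le\kappa\epsilon$, where $\kappa\le1/4$ is a small constant. We use the prior
\begin{equation*}
z=\rho z_0+(\sigma/\beta)w,\qquad\rho=(1-\sigma^2/\beta^2)^{1/2},
\end{equation*}
where $w$ is uniform on the unit sphere of $z_0^\perp$, independently of $U$. An event that is likely under this prior is likely under some fixed $z$.

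Write $\log W_x=V_x+\sigma\zeta_x$ with $\zeta_x=\ip{w}{\xi_x}$. Then $V_x$ is a known function of $\ip{z_0}{\xi_x}$. Given $w$, the variables $V_x$ and $\zeta_x$ are independent, and the law of $(V_x,\zeta_x,N_x)$ does not depend on $w$. A \emph{dummy count} at $x$ is a fresh draw from the conditional law of $N_x$ given $V_x$, which can be made without knowing $w$. For every $w$, the KL divergence from the law of $(\xi_x,N_x)$ to the law with a dummy count is $I(N_x;\zeta_x\mid V_x)$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:info}
Let $W$ be the weight of a token in a large set $\mS$. Suppose $\log W=V+\sigma\zeta$, where $\zeta$ is standard normal and independent of $V$, and let $N\sim\Poi(aW)$ with $a>0$. Then
\begin{equation*}
|\mS|\,I(N;\zeta\mid V)\le Ca^\gamma(\sigma^2\vee\sigma^{2\gamma}).
\end{equation*}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:info}}]
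First let $\sigma\le1$, and condition on $V$. Write $\lambda=aW$ and $\bar\lambda=ae^{V+\sigma^2/2}$. Comparison with $\Poi(\bar\lambda)$ gives
\begin{equation*}
I(N;\zeta)\le\E\{\lambda\log(\lambda/\bar\lambda)\}=\bar\lambda\sigma^2/2.
\end{equation*}
If $\bar\lambda\sigma^2\ge1$, let $h=(\bar\lambda\sigma^2)^{-1/2}$ and $J=\lfloor\zeta/h\rfloor$. The entropy of $J$ is at most $C+\log(1/h)$. For $|u|\le1$, we have $\KL\{\Poi(\lambda)\|\Poi(\lambda e^u)\}=\lambda(e^u-1-u)\le\lambda u^2$. Comparison with $\Poi(ae^{V+\sigma hJ})$ thus gives $I(N;\zeta\mid J)\le\bar\lambda\sigma^2h^2=1$. Hence $I(N;\zeta)\le C+\log(1/h)$. In both cases,
\begin{equation*}
I(N;\zeta)\le C\log(1+a\sigma^2e^V)\le C\,\E\{\log(1+a\sigma^2W)\mid V\},
\end{equation*}
where the last step uses the convexity of $v\mapsto\log(1+a\sigma^2e^v)$. Average over $V$ and apply Lemma~\ref{lem:weights}(a).

If $\sigma>1$, write $\zeta=j^{-1/2}\sum_{i\le j}\zeta_i$ with $j=\lceil\sigma^2\rceil$ and i.i.d.\ standard normal $\zeta_i$. The chain rule and independence give
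\begin{equation*}
I(N;\zeta\mid V)=\sum_iI\big(N;\zeta_i\mid V,(\zeta_l)_{l<i}\big)\le\sum_iI\big(N;\zeta_i\mid V,(\zeta_l)_{l\ne i}\big).
\end{equation*}
By the first case, each of the $j\le2\sigma^2$ terms is at most $Ca^\gamma/|\mS|$.
\end{proof}

Fix a large set $\mS\subset\mX_0$. Let $\mD=\{(\xi_x,N_x):x\notin\mS\}$. Let $\mF$ be generated by $\mD$, the embeddings in $\mS$, and independent auxiliary randomness, so that it omits only the counts in $\mS$. Let $w'$ be a second, conditionally independent draw from the posterior of $w$ given $\mD$. A prime denotes a quantity computed with $w'$ in place of $w$. The embeddings in $\mS$ are independent of $(w,w',\mD)$, so $w$ and $w'$ are also i.i.d.\ given $\mF$. Put
\begin{equation*}
\Delta=\beta\|z-z'\|/2=\sigma\|w-w'\|/2\le\sigma\le\beta/2.
\end{equation*}

\begin{lemma}\label{lem:replica}
If $\kappa$ is small enough, there is a likely event $\mE$, determined by $(w,\mD)$, such that $\P(\mE',\ \Delta<\sigma/2)\le e^{-r/20}$.
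\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:replica}}]
Compare the law of $\mD$ given $w$ with the law in which all counts are dummy counts. Lemma~\ref{lem:info}, $n_0\le n_1$ and \eqref{eq:facts} give
\begin{equation*}
I(w;\mD)\le Cn_1^\gamma(\sigma^2\vee\sigma^{2\gamma})\le C\kappa^\gamma r.
\end{equation*}
Let $\Lambda$ be the posterior density with respect to the prior, and let $\mE=\{\log\Lambda(w)\le r/20\}$. Since $u\log u\ge-1$, we have $\E\{\log\Lambda(w)\}_+\le I(w;\mD)+1$. By Markov's inequality, $\mE$ is likely for small $\kappa$. If $\Delta<\sigma/2$, then $\ip{w}{w'}>1/2$. Given $(w,\mD)$, (T3) bounds the probability of this event and $\mE'$ by $e^{r/20}e^{-(r-1)/8}\le e^{-r/20}$.
\end{proof}

\begin{lemma}\label{lem:block}
There is a constant $c_2>0$ such that, for every $\mF$-measurable distribution $Q$ on $\mS$, it is likely that $\KL(P_z^{\mS}\|Q)>c_2\sigma^2$.
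\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
Let $c_2\le\gamma^2/48$, $s=c_2\sigma^2$, and $p=P_z^{\mS}$. Define
\begin{equation*}
\mA=\{\KL(p\|Q)\le s\}\cap\mE\cap\mG_{\mS}(z),\qquad\Gamma=\sum_{x\in\mS}(p_xp_x')^{1/2}\le1.
\end{equation*}
It suffices to bound $\P(\mA)^2$ by an absolute multiple of $\delta^2$. Step~1 reduces this to a bound on $\Gamma$. Steps~2 and 3 treat large and small $\sigma$.

\paragraph{Step 1.}
On $\mA$, Jensen's inequality gives $\sum_x\{p_xQ(x)\}^{1/2}\ge e^{-s/2}$. Let $\alpha=\P(\mA\mid\mF)$. By the Cauchy--Schwarz inequality, $\alpha e^{-s/2}\le\|\E(1_{\mA}\sqrt p\mid\mF)\|$. Square this and take expectations. Since $\P(\mA\cap\mA')=\E\alpha^2$, we obtain
\begin{equation*}
e^{-s}\E\alpha^2\le\E(1_{\mA\cap\mA'}\Gamma)\le e^{-2s}\E\alpha^2+(1-e^{-2s})\,\P(\mA\cap\mA',\ \Gamma>e^{-2s}).
\end{equation*}
Rearranging and applying Lemma~\ref{lem:replica} gives
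\begin{equation}\label{eq:reduction}
\P(\mA)^2\le\E\alpha^2\le2e^s(e^{-r/20}+\upsilon),
\end{equation}
where $\upsilon=\P\{\mG_{\mS}(z)\cap\mG_{\mS}(z'),\ \Delta\ge\sigma/2,\ \Gamma>e^{-2s}\}$. To bound $\upsilon$, condition on $(w,w')$ with $\Delta\ge\sigma/2$. The embeddings in $\mS$ remain i.i.d.\ standard Gaussian.

\paragraph{Step 2.}
On the event defining $\upsilon$, we have $\sum_x(W_xW_x')^{1/2}\ge e^{-2s}/A$. Lemma~\ref{lem:weights}(c) and Markov's inequality give $\upsilon\le Ce^{2s-\gamma^2\sigma^2/8}$. By \eqref{eq:facts}, $\sigma^2\le r$, so \eqref{eq:reduction} is at most $2e^{-r/40}+Ce^{-\gamma^2\sigma^2/16}$. This is at most $\delta^2$ when $\sigma$ exceeds a constant $\sigma_0$ that does not depend on $c_2$.

\paragraph{Step 3.}
Let $\sigma\le\sigma_0$, and decrease $c_2$ so that $s\le1/4$. Let $\bar p_x\propto\exp(\beta\ip{z+z'}{\xi_x}/2)$ on $\mS$, and let $\chi_x=\ip{z-z'}{\xi_x}/\|z-z'\|$. Since $z-z'\perp z+z'$, the $\chi_x$ are i.i.d.\ standard normal and independent of $\bar p$. Moreover, $p_x\propto\bar p_xe^{\Delta\chi_x}$ and $p_x'\propto\bar p_xe^{-\Delta\chi_x}$. Therefore,
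\begin{equation*}
\Gamma^{-2}=\sum_{x,x'}\bar p_x\bar p_{x'}\cosh\{\Delta(\chi_x-\chi_{x'})\}\ge1+\Delta^2\operatorname{Var}_{\bar p}(\chi).
\end{equation*}
If $\Gamma>e^{-2s}$, then $\Gamma^{-2}<1+8s$, and so $\operatorname{Var}_{\bar p}(\chi)<32c_2$.

Given $\bar p$, this variance is a nonnegative Gaussian quadratic form with mean $1-\sum_x\bar p_x^2\ge1-\max_x\bar p_x$. The law $\bar p$ is a softmax in the direction $\bar z$ of $z+z'$, with inverse temperature at most $\beta$. The largest probability of a softmax increases with its inverse temperature. Hence, on $\mG_{\mS}(\bar z)$, the mean is at least $1-\max_xP^{\mS}_{\bar z}(x)\ge A^{-2}$.

A nonnegative Gaussian quadratic form $Y$ with mean one and eigenvalues $a_i$ satisfies
\begin{equation*}
\P(Y\le t)\le e^{1/2}\E e^{-Y/(2t)}=e^{1/2}\prod_i(1+a_i/t)^{-1/2}\le(et)^{1/2}.
\end{equation*}
Thus $\upsilon\le\delta^2+A(32ec_2)^{1/2}\le2\delta^2$ for small $c_2$, and \eqref{eq:reduction} finishes the proof.
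\end{proof}

\subsection{Minority generation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(b)}]
Take $\sigma^2=\kappa\epsilon$ and $k=\lceil C_2\nu^\gamma\rceil$, where $C_2$ is a large constant. Choose $k$ disjoint blocks in $\mX_0$, each of size $\lfloor|\mX_0|/k\rfloor$. Since $k\le2C_2r$ by \eqref{eq:facts}, every block is large. Fix a block $\mS$.

\paragraph{Step 1: removing the counts in the block.}
If $\epsilon\le1$, replace the counts in $\mS$ by dummy counts. By Lemma~\ref{lem:info} applied to $\mX_0$, the KL divergence between the original and modified laws of $(w,U,\text{counts})$ is at most
\begin{equation*}
C(Mn_0\sigma^2)^\gamma/k\le C\nu^\gamma/k\le C/C_2.
\end{equation*}
If $\epsilon>1$, then $\nu=n_0$, and we replace the counts in $\mS$ by zeros. By Lemma~\ref{lem:weights}(a), this changes some count with probability at most $C(Mn_0)^\gamma/k\le C/C_2$. In either case, for large $C_2$, the two laws are within $\delta$ in total variation.

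\paragraph{Step 2: the error on one block.}
After the replacement, $\hat Q(\cdot\mid\mS)$ is $\mF$-measurable. We define it arbitrarily if $\hat Q(\mS)=0$, in which case the total error is infinite. Lemma~\ref{lem:block} applies, and by Step~1 its conclusion is also likely before the replacement. By \eqref{eq:scale} and Lemma~\ref{lem:weights}(b), it is likely that $P_z^{(0)}(\mS)\ge(2k)^{-1/\gamma}A^{-2}$. Hence it is likely that
\begin{equation}\label{eq:oneblock}
P_z^{(0)}(\mS)\,\KL\{P_z^{\mS}\|\hat Q(\cdot\mid\mS)\}\ge ck^{-1/\gamma}\epsilon.
\end{equation}

\paragraph{Step 3: summing over the blocks.}
By Markov's inequality applied to the fraction of blocks that violate \eqref{eq:oneblock}, it is likely that at least half of them satisfy it. By the chain rule, the total error is at least the sum of the left sides of \eqref{eq:oneblock}. It is therefore likely that
\begin{equation*}
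\KL(P_z^{(0)}\|\hat Q)\ge ck^{1-1/\gamma}\epsilon\ge c\nu^{\gamma-1}\epsilon=c\psi.\qedhere
\end{equation*}
\end{proof}

\subsection{The downstream risk}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:downstream}(b)}]
We first reduce the claim to the estimation of $\mu_0(z)=P_z^{(0)}y$, and then bound the error for $\mu_0$.

\paragraph{Step 1.}
Additional seeds can be ignored, so we may replace $n_1$ by $n_1\vee\lceil n_0r^{1/\gamma}\rceil$. This changes $\phi$ by a factor of at most two, and makes $1/n_1=\phi r^{-1/\gamma}$. Let $\bar y_1$ be the mean label of the majority seeds, and let $\hat\mu=2\hat\theta-\bar y_1$. Then
\begin{equation*}
2|\hat\theta-\theta_{\rm bal}|\ge|\hat\mu-\mu_0|-|\bar y_1-\mu_1|,
\end{equation*}
and $|\bar y_1-\mu_1|^2\le\phi r^{-1/\gamma}/\delta$ is likely. Since $r$ is large, it suffices to show, for an arbitrary estimator $\hat\mu$ in the Poisson experiment, that $|\hat\mu-\mu_0|\ge c\phi^{1/2}$ is likely.

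We have $\phi\le\epsilon\wedge1$, so we may take $\sigma^2=\kappa\phi$ and $\mS=\mX_0$. Replace all minority counts by dummy counts. By Lemma~\ref{lem:info}, the KL divergence between the two laws is at most $C(Mn_0\sigma^2)^\gamma\le C\kappa^\gamma$. For small $\kappa$, we may thus assume that $\hat\mu$ is $\mF$-measurable.

\paragraph{Step 2.}
The sets $\mS_j=\{x\in\mX_0:y(x)=j\}$, $j=0,1$, are large. Let $x^*$ maximize $\ip{z_0}{\xi_x}$ over $\mS_1$. By Lemma~\ref{lem:weights}(b), it is likely that $W^{\mS_1}_{x^*}(z_0)\ge1/A$. Moreover,
\begin{equation*}
\log\frac{W_{x^*}(z)}{W_{x^*}(z_0)}=\sigma\ip{w}{\xi_{x^*}}-(1-\rho)\beta\ip{z_0}{\xi_{x^*}}.
\end{equation*}
Here $\ip{w}{\xi_{x^*}}$ is standard normal, $\sigma\le1$, and $1-\rho\le\sigma^2/\beta^2$. Also, $\max_x\ip{z_0}{\xi_x}\le\beta$ except with probability $d^{1-1/\gamma^2}$. So the display is likely to be at least $-C$. By \eqref{eq:scale} and Lemma~\ref{lem:weights}(b), applied to $\mS_0$, $\mS_1$ and $\mX_0$, there is a constant $c_3>0$ such that the event
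\begin{equation*}
\mG^*=\big\{P_z^{(0)}(x^*)\{1-\mu_0(z)\}\ge c_3\big\}
\end{equation*}
is likely.

\paragraph{Step 3.}
Let $\mA=\{|\hat\mu-\mu_0(z)|\le c_4\sigma\}\cap\mE\cap\mG^*$. Since $w$ and $w'$ are i.i.d.\ given $\mF$, Lemma~\ref{lem:replica} gives
\begin{equation*}
\P(\mA)^2\le\P(\mA\cap\mA')\le e^{-r/20}+\P\{\mG^*,\ \Delta\ge\sigma/2,\ |\mu_0(z)-\mu_0(z')|\le2c_4\sigma\}.
\end{equation*}
Let $\chi$ be the component of $\xi_{x^*}$ along $z-z'$. Condition on $(w,w')$ and on all other components of the minority embeddings. Since $z-z'\perp z_0$, the variable $\chi$ is still standard normal. The difference $\mu_0(z)-\mu_0(z')$ is increasing in $\chi$, with derivative at least $\Delta P_z^{(0)}(x^*)\{1-\mu_0(z)\}$. On the event in the last display, this derivative is at least $c_3\sigma/2$. The values of $\chi$ for which that event holds therefore have Lebesgue measure at most $8c_4/c_3$. Taking $c_4=c_3\delta^2/8$ gives $\P(\mA)^2\le2\delta^2$. Hence $|\hat\mu-\mu_0(z)|>c_4\sigma$ is likely, as required.
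\end{proof}

\end{document}
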